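\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\allowdisplaybreaks[3]

\begin{document}
\title{A Four-Dimensional Obstruction to Fixed-Parameter Splitting in Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-parameter variants of ADMM reach exact stationary points of nonconvex composite problems under structural assumptions, such as a range condition with a smooth last block, or an error bound. This paper shows that, within a broad class of methods, neither tuning nor redesign can dispense with such assumptions. We give one problem in $\R^4$ whose objective is finite, weakly convex, and strongly convex on the feasible subspace. Consider any splitting scheme whose fixed coefficients act as real scalars on this subspace and on its orthogonal complement. It may have any finite memory and any finite number of proximal calls per iteration, and it may be tuned to the problem. We prove that if the scheme converges on decoupled test problems, then on our problem it has an exact trajectory that keeps a constant positive distance from the unique solution. Moreover, each of its KKT states is unstable. Classical ADMM fails from almost every initial point, for every penalty above the weak convexity modulus. The example lies in a one-parameter family in which we locate the exact threshold between possibility and impossibility.
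\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) is routinely applied to the problem
\begin{equation}\label{general}
\min_{\mathbf u,\mathbf v}\ F(\mathbf u)+H(\mathbf v),\quad s.t.\ \mathbf{Au}+\mathbf{Bv}=\mathbf c,
\end{equation}
in which each block is the sum of a smooth nonconvex term and a nonsmooth weakly convex term. The standard convergence theory \cite{wang} rests on two conditions:
\begin{enumerate}
\item[C1:] $\mathbf c$ and the range of $\mathbf A$ lie in the range of $\mathbf B$.
\item[C2:] $H$ is smooth.
\end{enumerate}
Zhou, Shi, Guo, Cao and Abdel-Aty \cite{zhou} ask for a simple and generally applicable ADMM that needs neither. Their Perturbed Proximal Gradient ADMM (PPG-ADMM) damps the multiplier with a parameter $\beta>0$. For fixed $\beta$, it reaches points that satisfy the constraint only approximately. They also report an example in which $\beta=0$ converges although no guarantee is available.

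This leaves open whether the loss of exactness is necessary. As TABLE~\ref{tab} shows, several methods are exact without C1 and C2 once their parameters are adjusted to the instance, but each needs some other regularity condition. One might hope that every well-behaved instance is solved by a suitable method, given small enough steps, enough memory, or enough inner iterations. We refute this for a broad class of methods by means of the problem
\begin{equation}\label{P}
\begin{aligned}
\min_{x,y\in\C}\ &\Phi(x,y):=|x^2-y|-\frac{\gamma-2}{2}|x|^2+\frac12|y|^2,\\
s.t.\ &\ y=0,
\end{aligned}
\end{equation}
with any fixed $\gamma\in(2,4)$, for instance $\gamma=3$. Here $\C$ is identified with $\R^2$. On the feasible set, the objective is the strongly convex quadratic $(2-\gamma/2)|x|^2$. The contributions are as follows.

\begin{table*}[t]
\renewcommand\arraystretch{1.15}
\centering
\caption{Fixed-Parameter Methods for Linearly Constrained Nonconvex Composite Problems.}\label{tab}
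\begin{tabular}{c|c|c|c}
\toprule
Reference & Method & Main structural requirement & Outcome\\
\midrule
\cite{wang} & ADMM & C1 and C2 & KKT points\\
\cite{zl1,zl2} & Smoothed proximal augmented Lagrangian & Polyhedral constraint set & KKT points\\
\cite{zpl} & Smoothed proximal augmented Lagrangian & Slater and constant rank conditions & KKT points\\
\cite{lin} & ADMM & Graph subtransversality & KKT points\\
\cite{zhou} & PPG-ADMM with $\beta>0$ & Feasibility & Approximate KKT points\\
\hline
This paper & Every admissible scheme (Definitions \ref{def:scheme}, \ref{def:adm}) & Problem \eqref{P}, $2<\gamma<4$ & No global convergence\\
\bottomrule
\end{tabular}
\end{table*}

\textbf{One Instance for All Schemes}.
We consider schemes with fixed coefficients that act as real scalars on $x$ and on $y$. Their memory and their number of proximal calls per iteration are finite but arbitrary. We call such a scheme \emph{admissible} if it converges on test problems in which $x$ and $y$ do not interact. Theorem~\ref{thm:main} shows that, for $2<\gamma<4$, every admissible scheme has a trajectory on \eqref{P} whose distance from the solution is a positive constant. The instance is fixed before the scheme, so tuning cannot help. It can be written in the form \eqref{general} with either one of C1 and C2 satisfied.

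\textbf{Failure Is Typical}.
For the same schemes and the same $\gamma$, every KKT state is unstable. From any initial state, a generic summable sequence of computational errors prevents convergence to a KKT state (Theorem~\ref{thm:unstable}). In exact arithmetic, classical ADMM with any penalty $\rho>\gamma$ fails from almost every initial point (Proposition~\ref{prop:admm}).

\textbf{A Sharp Threshold}.
For $0\leqslant\gamma\leqslant2$, PPG-ADMM with $\beta=0$ and a sufficiently large proximal parameter is admissible and converges to the solution from every initial point (Theorem~\ref{thm:sharp}). Thus $\gamma=2$ is the exact boundary, although the problem remains strongly convex on its feasible set for all $\gamma<4$.

\subsection*{Related Work}
The closest positive results are those in TABLE~\ref{tab}. Their stepsizes or penalties depend on the instance, for example through the constant of an error bound. Other approaches give up fixed exact updates. They perturb the multiplier \cite{hong,zhou}, increase the penalty \cite{kong}, tie a regularization parameter to the target accuracy \cite{li}, or let the stepsizes vanish \cite{atenas}.

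The negative results in this literature concern a specified method or family. Divergent examples for ADMM appear in \cite{wang}. Lin, Yang, Chen and Ma \cite{lin} show that H\"older subtransversality does not suffice for exact ADMM. Li, Deng, Hu and Cui \cite{li} prove complexity lower bounds for a family of linearized augmented Lagrangian methods, and one of their hard instances is rotating. Our theorem treats a whole class of designs on a single instance.

Several ingredients have precedents. Modeling an algorithm as a linear system in feedback with its oracle follows \cite{lrp}. Impossibility theorems for classes of splittings were developed by Ryu \cite{ryu} for monotone operators. Rotating trajectories serve as counterexamples for the heavy-ball method in \cite{gtd}. Problem \eqref{P} is a rotation-invariant version of a phenomenon exhibited by Anitescu \cite{anitescu}: quadratic growth can hold although no single multiplier certifies it. Its quadratic coupling is that of the $1{:}2$ mode interaction with $O(2)$ symmetry \cite{agh}, and finding rotating waves by an equivariant degree is a standard technique \cite{ize}. The sign argument in Theorem~\ref{thm:unstable} is akin to the odd-number limitation in feedback control \cite{ushio}. The main new step is the computation of the degree at the degenerate KKT set, carried out uniformly for all admissible schemes.

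\textbf{Notations:}
The inner product on $\C$ is $\langle a,b\rangle=\re(\bar ab)$. For vectors in $\C^J$, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, and $\one$ is the vector of ones. The map $\Pi$ projects each entry onto the closed unit disk. The indicator function of a set $\mathcal C$ is $\iota_{\mathcal C}$, and $\textbf{prox}_g^\tau(\mathbf w)$ is the minimizer of $g+\frac\tau2\|\cdot-\mathbf w\|^2$.

\section{Preliminaries}

Throughout the paper, $0\leqslant\gamma<4$. We split the objective as $\Phi=f+g_\star$, where
\[
f(x,y)=-\tfrac\gamma2|x|^2+\tfrac12|y|^2,\qquad g_\star(x,y)=|x^2-y|+|x|^2 .
\]
We will also replace $g_\star$ by other convex functions, keeping $f$ and the constraint.

\begin{definition}
(KKT Tuple): Let $g$ be proper, closed and convex. A KKT tuple for $g$ is a point $(x,y,p,q)$ with $(p,q)\in\partial g(x,y)$, $y=0$ and $p=\gamma x$.
\end{definition}
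These are the first-order conditions for minimizing $f+g$ subject to $y=0$.

\begin{lemma}\label{lem:inst}
The function $g_\star$ is convex, and
\begin{equation}\label{subdiff}
\partial g_\star(x,y)=\{(2x+2\lambda\bar x,\,-\lambda):\ \lambda\in\partial|\cdot|(x^2-y)\}.
\end{equation}
The function $\Phi$ is coercive and $\gamma$-weakly convex. The KKT tuples for $g_\star$ are $(0,0,0,-\lambda)$ with $|\lambda|\leqslant1$.
\end{lemma}
\begin{IEEEproof}
We have $g_\star=\max_{|\lambda|\leqslant1}\{\langle\lambda,x^2-y\rangle+|x|^2\}$. Each function in the maximum is a convex quadratic, so $g_\star$ is convex, $\Phi$ is $\gamma$-weakly convex, and Danskin's formula gives \eqref{subdiff}. Coercivity follows from $\Phi\geqslant(2-\gamma/2)|x|^2+\frac12|y|^2-|y|$. If $y=0$ and $x\neq0$, then $\lambda=x^2/|x|^2$ and $p=4x\neq\gamma x$. If $x=y=0$, every $\lambda$ in the unit disk is allowed.
\end{IEEEproof}

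The instance is semialgebraic. In fact, $g_\star$ is the largest eigenvalue of
\[
2\begin{pmatrix}\re x\\ \im x\end{pmatrix}\begin{pmatrix}\re x\\ \im x\end{pmatrix}^{\!\top}-\begin{pmatrix}\re y&\im y\\ \im y&-\re y\end{pmatrix},
\]
so its epigraph is described by a $3\times3$ linear matrix inequality. For $\gamma>2$, put
\[
\lambda_c=(\gamma-2)/2\in(0,1).
\]
On the surface $y=x^2$, the augmented Lagrangian with multiplier $\mu$ and any penalty equals $-\lambda_c|x|^2+\langle\mu,x^2\rangle+\mathcal O(|x|^4)$. Whatever $\mu$ is, this is negative for some arbitrarily small $x$. This is the source of the difficulty.

We use the following standard form of the Brouwer degree, namely the intersection number with the zero section; see \cite[Ch.~5]{hirsch}.

\begin{lemma}\label{lem:deg}
Let $X$ be an oriented $n$-manifold carrying an oriented real vector bundle of rank $n$. Each continuous section with compact zero set has an integer degree, with these properties.
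\begin{enumerate}[label=(\roman*)]
\item It is invariant under homotopies whose zeros stay in a compact set, and it vanishes if there is no zero.
\item If all zeros lie in two disjoint open sets, it is the sum of the degrees on these sets.
\item If the section is smooth near its zeros and all of them are nondegenerate, it is the sum of the signs of the Jacobian determinants.
\end{enumerate}
\end{lemma}

\section{Algorithm Framework}

An iteration makes $J\geqslant1$ proximal calls. Call $j$ returns a point $(x_j,y_j)$ together with the subgradient $(p_j,q_j)\in\partial g(x_j,y_j)$ given by its optimality condition. We collect these values in vectors $x,y,p,q\in\C^J$.

\begin{definition}\label{def:scheme}
(Scheme): A scheme has a state $(\xi,\eta)\in\C^{n_1}\times\C^{n_2}$ and performs the iteration
\begin{subequations}\label{scheme}
\begin{align}
\xi^{k+1}&=A_1\xi^k+B_1p^k,& x^k&=C_1\xi^k+D_1p^k,\label{sx}\\
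\eta^{k+1}&=A_2\eta^k+B_2q^k,& y^k&=C_2\eta^k+D_2q^k,\label{sy}
\end{align}
\end{subequations}
with $(p_j^k,q_j^k)\in\partial g(x_j^k,y_j^k)$ for $j=1,\dots,J$. The eight matrices are real and fixed. The matrices $D_1$ and $D_2$ are lower triangular, with negative diagonal entries $-1/\tau_j$ and $-1/\sigma_j$, respectively.
\end{definition}

By triangularity, call $j$ evaluates the proximal operator of $g$ in the metric $\tau_j|x|^2+\sigma_j|y|^2$. Its argument is a linear function of the state and of the earlier calls. Hence the initial state determines the \emph{trajectory} $(x^k,y^k,p^k,q^k)_{k\geqslant0}$, and the iteration map is continuous. We assume that the pairs $(C_1,A_1)$ and $(C_2,A_2)$ are observable. This loses nothing, since factoring out the unobservable subspaces leaves the set of trajectories unchanged.

The gradient of $f$, the constraint map, its adjoint, and the projection onto the feasible set all act by real scalars on $x$ and on $y$. Therefore Definition~\ref{def:scheme} contains every method assembled from these maps, proximal calls as above, and fixed real coefficients. Examples are ADMM with a penalty above $\gamma$, linearized ADMM, Douglas--Rachford and Davis--Yin splitting, and the smoothed proximal augmented Lagrangian method. Their inertial and relaxed variants are included. So are periodic parameter schedules and inner loops of fixed length, by taking a full period as one iteration. The coefficients may depend on $\gamma$ and may be selected with full knowledge of \eqref{P}.

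Problem \eqref{P} has the form \eqref{general} in two ways, both with $\mathbf u=(x,y)$ and $F=\Phi$.
\begin{enumerate}[label=(\alph*)]
\item Take $H=\iota_{\{0\}}$ and the constraint $y-\mathbf v=0$. Then C1 holds and C2 fails.
\item Take $H=\frac12|\mathbf v|^2$ and the constraints $y=0$, $\mathbf v=0$. Then C2 holds and C1 fails.
\end{enumerate}
In both cases, the operations on $H$ are linear and can be absorbed into \eqref{scheme}.

Some requirement on the scheme is unavoidable, because a scheme could simply store the solution. We ask that it work when the constraint does not interact with the free variable.

\begin{definition}\label{def:adm}
(Admissibility): A function $g(x,y)=\phi(x)+\psi(y)$ is a \emph{decoupled test} if $\phi$ and $\psi$ are proper, closed, convex and semialgebraic, $\phi-\frac\gamma2|\cdot|^2$ is coercive, and $\partial\psi(0)\neq\emptyset$. A scheme is \emph{admissible} if, for every decoupled test and every initial state, the tuples $(x_j^k,y_j^k,p_j^k,q_j^k)$, $j=1,\dots,J$, converge to a common KKT tuple.
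\end{definition}

A decoupled test consists of an unconstrained composite problem in $x$ and an independent convex problem in $y$. The negative results use only quadratics, quadratics restricted to a disk, Huber functions, $|\cdot-a|$ and $\iota_{\{0\}}$.

As an example, PPG-ADMM \cite{zhou} applied to form (a) reads
\begin{equation}\label{ppg}
\begin{aligned}
\mathbf u^{k+1}&=\textbf{prox}_g^\tau\big(\mathbf u^k-\tau^{-1}[\nabla f(\mathbf u^k)\\
&\qquad\qquad\quad+(0,\ \rho y^k+(1-\rho\beta)\mu^k)]\big),\\
\mu^{k+1}&=(1-\rho\beta)\mu^k+\rho y^{k+1},
\end{aligned}
\end{equation}
where $\rho>0$ and the sign of the multiplier has been reversed. With $\sigma=\tau-\rho-1$, its optimality conditions are
\begin{subequations}\label{ppgopt}
\begin{align}
p^{k+1}-\gamma x^{k+1}&=-(\tau+\gamma)(x^{k+1}-x^k),\label{ppgx}\\
q^{k+1}+y^{k+1}+\mu^{k+1}&=-\sigma(y^{k+1}-y^k).\label{ppgy}
\end{align}
\end{subequations}

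\begin{proposition}\label{prop:adm}
If $\beta=0$ and $\tau>\max\{\gamma,\rho+1\}$, then \eqref{ppg} is admissible.
\end{proposition}
\begin{IEEEproof}
On a decoupled test, the $x$-update is the proximal gradient method for the coercive semialgebraic function $\phi-\frac\gamma2|\cdot|^2$. Its stepsize is below the reciprocal of the Lipschitz constant $\gamma$. Such a sequence is bounded and converges to a critical point \cite[Theorem 5.1]{abs}.

The $(y,\mu)$-update is the proximal point method, in the metric $\sigma|y|^2+|\mu|^2/\rho$, for the maximal monotone operator $(y,\mu)\mapsto(\partial\psi(y)+y+\mu,-y)$. This operator has a zero because $\partial\psi(0)\neq\emptyset$, so the iterates converge to one \cite{rock}. Convergence of $p^k$ and $q^k$ follows from \eqref{ppgopt}.
\end{IEEEproof}

\section{Convergence Analysis}

We first translate admissibility into properties of two transfer functions. We then use a degree argument to solve the equations of a rotating trajectory. Finally, we prove instability and show that the threshold is sharp.

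\begin{assumption}\label{ass}
The scheme is admissible, and $2<\gamma<4$.
\end{assumption}

Substitute $p=4x+e$ in \eqref{sx}. This gives a linear system with input $e$ and output $x$. Its output and state matrices are $\hat C=(I-4D_1)^{-1}C_1$ and $\hat A=A_1+4B_1\hat C$. Let $-G$ be its transfer function, and let $-K$ be the transfer function of \eqref{sy} from $q$ to $y$.

For the test $g=2|x|^2$, admissibility gives $\hat C\hat A^k\xi\to0$ and $C_2A_2^k\eta\to0$ for all $\xi$ and $\eta$. If $\hat A\xi=z\xi$ with $|z|\geqslant1$, then $\hat C\xi=0$. Hence $C_1\xi=0$ and $A_1\xi=z\xi$, so $\xi=0$ by observability. The same argument applies to $A_2$. Thus $G$ and $K$ are real rational matrix functions with no poles on or outside the unit circle, including infinity.

Consequently, for $|z|,|\zeta|\geqslant1$ and $e,\lambda\in\C^J$, the sequences
\begin{subequations}\label{modes}
\begin{align}
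x^k&=-z^kG(z)e,& p^k&=4x^k+z^ke,\label{modex}\\
y^k&=\zeta^kK(\zeta)\lambda,& q^k&=-\zeta^k\lambda\label{modey}
\end{align}
\end{subequations}
satisfy the linear equations \eqref{scheme} for suitable states. They form a trajectory whenever they also satisfy the subgradient inclusions. The matrix $G(\infty)=-(I-4D_1)^{-1}D_1$ is lower triangular with diagonal entries $1/(\tau_j+4)$. We define
\[
M_w(z)=I-(4-w)G(z).
\]
When we test one of the two subsystems, the other is kept at zero, with $\phi=2|\cdot|^2$ or $\psi=0$.

\begin{proposition}\label{prop:x}
Under Assumption~\ref{ass}, the following hold for all $w\in[0,4]$.
\begin{enumerate}[label=(\roman*)]
\item $G(1)\one=\one/(4-\gamma)$.
\item If $M_w(1)x\in\C\one$, then $x\in\C\one$.
\item If $|z|=1$ and $(w,z)\neq(\gamma,1)$, then $M_w(z)$ is invertible.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For $\phi(x)=2|x|^2+\re x$, take $z=1$ and $e=\one$ in \eqref{modex}. This is a constant trajectory, so each of its calls is at the stationary point $-1/(4-\gamma)$. This proves (i).

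For the other claims, use the test
\[
\phi(x)=\tfrac w2|x|^2+\langle b,x\rangle+\iota_{\{|x|\leqslant1\}}(x).
\]
If $M_w(1)x\in\C\one$, then by (i) we have $M_w(1)x=-bG(1)\one$ for some $b\in\C$. Scale $(x,b)$ so that all $|x_j|<1$. The choice $e=(w-4)x+b\one$ gives a constant trajectory with $p=wx+b\one$. Its calls have a common limit, so $x\in\C\one$.

Now let $M_w(z)x=0$ with $|z|=1$, $x\neq0$ and all $|x_j|<1$. For $b=0$, the choice $e=(w-4)x$ gives the trajectory $x^k=z^kx$, $p^k=wx^k$. Convergence forces $z=1$, and the KKT condition forces $w=\gamma$.
\end{IEEEproof}

\begin{proposition}\label{prop:y}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $\delta\geqslant0$, $|\zeta|=1$, and let $\lambda\neq0$ satisfy
\begin{equation}\label{pure}
\lambda=\Pi\big(\lambda-(K(\zeta)+\delta I)\lambda\big).
\end{equation}
Then $\delta=0$, $\zeta=1$ and $\lambda\in\C\one$. In particular, $K(\zeta)+\delta I$ is invertible for $\delta>0$.
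\item $\ker K(1)=\C\one$ and $\one\notin\ran K(1)$. Hence there is a real vector $\ell$ with $\ell^\top K(1)=0$ and $\ell^\top\one=1$.
\item $\kappa:=\ell^\top K'(1)\one>0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Consider the Huber function $h_\delta(y)=\max_{|\lambda|\leqslant1}\{\langle\lambda,y\rangle-\frac\delta2|\lambda|^2\}$. It is rotation invariant, and $\lambda\in\partial h_\delta(y)$ is equivalent to $\lambda=\Pi(\lambda+y-\delta\lambda)$. Hence \eqref{pure} says that \eqref{modey} is a trajectory for $\psi=h_\delta$. Convergence to a common KKT tuple gives $\zeta=1$, $\lambda\in\C\one$ and $\lambda_1\in\partial h_\delta(0)$. Since $\lambda_1\neq0$, we have $\delta=0$. Invertibility follows because a short null vector would solve \eqref{pure}.

(ii) The last argument also shows $\ker K(1)\subseteq\C\one$. For $\psi(y)=-\re y$, the pair $y=K(1)\one$, $q=-\one$ is a constant trajectory, so $K(1)\one=0$.

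Suppose that $K(1)\lambda=a\one$ with $a\neq0$, scaled so that all $|\lambda_j|\leqslant1$. Then $y=a\one$, $q=-\lambda$ is a constant trajectory for $\psi=|\cdot-a|$. It is infeasible, which contradicts admissibility.

(iii) Suppose that $\kappa=0$. Then $K'(1)\one+K(1)\lambda'=0$ for some $\lambda'$. Differentiate \eqref{modey} with $\lambda=\one$ at $\zeta=1$, and add the constant solution given by $\lambda'$. We obtain the solution $y^k=0$, $q^k=-(k\one+\lambda')$ of \eqref{sy}. It is a divergent trajectory for $\psi=\iota_{\{0\}}$, which is impossible.

By (ii), zero is an algebraically simple eigenvalue of $K(1)$. It continues to a real eigenvalue $\kappa(\zeta-1)+o(\zeta-1)$ of $K(\zeta)$ for real $\zeta$ near $1$. If $\kappa<0$, then $K(\zeta)\lambda=-\delta\lambda$ for some $\zeta>1$, $\delta>0$ and $\lambda\neq0$. In that case \eqref{modey} is a divergent trajectory for $\psi=|\cdot|^2/(2\delta)$. Therefore $\kappa>0$.
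\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Then there are $z\in\C$ with $|z|=1$, vectors $x,y\in\C^J$ with $x\neq0$, and an initial state from which the scheme, applied to \eqref{P}, generates
\[
x^k=z^kx,\qquad y^k=z^{2k}y\qquad\text{for all }k\geqslant0.
\]
For every call $j$ with $x_j\neq0$, both the distance from the solution and the KKT residual $|p_j^k-\gamma x_j^k|+|y_j^k|$ are positive constants.
\end{theorem}
\begin{IEEEproof}
(i) \textbf{Equations of a Rotating Trajectory}.
Let $r\geqslant0$, $x\in\C^J\setminus\{0\}$, $\lambda\in\C^J$ and $|z|\geqslant1$. Put $\delta=|z|-1$ and $\zeta=(z/|z|)^2$. Define $\mathcal F^r=(\mathcal F_1,\mathcal F_2)$ by
\begin{align*}
\mathcal F_1&=M_2(z)x+2G(z)(\lambda\circ\bar x),\\
\mathcal F_2&=\lambda-\Pi\Big(\lambda+r^2\frac{x\circ x}{\|x\|^2}-(K(\zeta)+\delta I)\lambda\Big).
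\end{align*}
Suppose that $\mathcal F^r$ has a zero with $r>0$ and $|z|=1$. Multiply $x$ by a positive number so that $\|x\|=r$, and set
\[
y=K(z^2)\lambda,\qquad p=2x+2\lambda\circ\bar x .
\]
Then $\mathcal F_1=0$ means $x=-G(z)(p-4x)$, and $\mathcal F_2=0$ means $\lambda_j\in\partial|\cdot|(x_j^2-y_j)$ for all $j$. By \eqref{subdiff} and \eqref{modes}, the sequence $(z^kx,z^{2k}y,z^kp,-z^{2k}\lambda)$ is a trajectory for $g_\star$. The residual of each call is constant along it. By Lemma~\ref{lem:inst}, this residual is positive when $x_j\neq0$.

It therefore suffices to find such a zero. Assume from now on that there is none.

(ii) \textbf{The Degree}.
Let $t\in\C\setminus\{0\}$ act by $(x,\lambda,z)\mapsto(tx,(t/|t|)^2\lambda,z)$. This multiplies $\mathcal F_1$ by $t$ and $\mathcal F_2$ by $(t/|t|)^2$. Let $\bar X$ be the quotient of the domain by this action, and let $X$ be its open part $|z|>1$.

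The slices $x_j=1$ are charts of $X$ with $2J$ complex coordinates. The transition maps are holomorphic in $x$, leave $z$ unchanged, and multiply $\lambda$ by a nonzero complex number, so they preserve orientation. Thus $\mathcal F^r$ is a section of a complex vector bundle of rank $2J$ over an oriented manifold of real dimension $4J$.

Every zero satisfies $|\lambda_j|\leqslant1$ for all $j$. For such $\lambda$, the equation $\mathcal F_1=0$ has no solution at $z=\infty$. Indeed, the first nonzero entry of $x$ would satisfy
\[
|x_j|=\frac{2|x_j-\lambda_j\bar x_j|}{\tau_j+4}<|x_j| .
\]
By compactness, there is $Z$ such that all zeros, for all $r$, satisfy $|z|\leqslant Z$. So all zeros lie in one compact subset of $\bar X$. By our assumption, the zeros for $r$ in a compact subinterval of $(0,\infty)$ lie in a compact subset of $X$. By Lemma~\ref{lem:deg}, the degree of $\mathcal F^r$ on $X$ is independent of $r>0$.

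(iii) \textbf{Large Amplitude}.
Normalize a zero by $\|x\|=1$. The entries of $m=(K(\zeta)+\delta I)\lambda$ are bounded by a constant $R$ independent of $r$. Since $\lambda_j\in\partial|\cdot|(r^2x_j^2-m_j)$,
\[
\langle\lambda_j,r^2x_j^2-m_j\rangle=|r^2x_j^2-m_j|\geqslant r^2|x_j|^2-R .
\]
Hence $\langle\lambda_j,x_j^2\rangle\geqslant|x_j|^2-2R/r^2$, and
\[
|x_j-\lambda_j\bar x_j|^2\leqslant2|x_j|^2-2\langle\lambda_j,x_j^2\rangle\leqslant4R/r^2 .
\]
The equation $x=2G(z)(x-\lambda\circ\bar x)$ is then incompatible with $\|x\|=1$ for large $r$. Thus the degree is $0$.

(iv) \textbf{Zeros at Amplitude Zero}.
For $r=0$, the equation $\mathcal F_2=0$ is \eqref{pure}. Proposition~\ref{prop:y} leaves two cases.

In the first case, $\lambda=0$ and $M_2(z)x=0$. Since $\gamma\neq2$, Proposition~\ref{prop:x}(iii) gives $|z|>1$. These zeros form a compact set $\mathcal Z_0\subset X$.

In the second case, $z=\pm1$ and $\lambda=\lambda_0\one$ with $0<|\lambda_0|\leqslant1$. Using the action, we may take $\lambda_0>0$. Since $G(\pm1)$ is real, the equation $\mathcal F_1=0$ separates into
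\[
M_{2+2\lambda_0}(z)\re x=0,\qquad M_{2-2\lambda_0}(z)\im x=0 .
\]
Both subscripts lie in $[0,4]$, and the second is smaller than $\gamma$. Proposition~\ref{prop:x} gives $\im x=0$, $z=1$, $\lambda_0=\lambda_c$ and $x\in\R\one$. So this case consists of the single point
\[
\mathcal Z_1=(\one,\lambda_c\one,1)\in\bar X .
\]

Choose small disjoint open neighborhoods $U_0$ of $\mathcal Z_0$ and $U_1$ of $\mathcal Z_1$, with $U_0$ relatively compact in $X$. By compactness, the zeros of $\mathcal F^r$ approach $\mathcal Z_0\cup\mathcal Z_1$ as $r\to0$. On both neighborhoods, for small $r$, every entry of the argument of $\Pi$ lies in the open unit disk. There we have
\begin{equation}\label{inner}
\mathcal F_2=(K(\zeta)+\delta I)\lambda-r^2\,\frac{x\circ x}{\|x\|^2}.
\end{equation}

(v) \textbf{The Degree on $U_0$ Is Nonnegative}.
For small $r$, this degree equals the one for $r=0$. Deform $K(\zeta)+\delta I$ linearly to $I$. By Proposition~\ref{prop:y}(i), the matrix stays invertible, so the second equation forces $\lambda=0$ throughout. We may then also deform the term $2G(z)(\lambda\circ\bar x)$ to zero without changing the zero set.

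The resulting section $(M_2(z)x,\lambda)$ is holomorphic in each chart. Add a small constant matrix $E$ to $M_2(z)$. Since the map $E\mapsto Ex$ is onto, Sard's theorem shows that all zeros are nondegenerate for almost every $E$. Their Jacobians are complex-linear, so each zero contributes $+1$.

(vi) \textbf{The Degree on $U_1\cap X$ Is One}.
Work in the chart $x_1=1$, and write $z=(1+\delta)e^{\ii\omega}$. Take zeros in $U_1$ with $r\to0$. Applying $\ell^\top$ to \eqref{inner} and using $\ell^\top K(1)=0$, we find
\[
\lambda_c(\delta+2\ii\kappa\omega)=r^2/J+o(\delta+|\omega|+r^2).
\]
Since $\kappa\neq0$, the rescaled coordinates $(u,v)=(\delta,\omega)/r^2$ tend to $(u_*,0)$, where $u_*=1/(J\lambda_c)>0$.

Use $(u,v)$ in place of $z$. Replace $\mathcal F_2$ by the pair $([\mathcal F_2],r^{-2}\ell^\top\mathcal F_2)$, where $[\cdot]$ denotes the class modulo $\C\one$. The first change preserves orientation, and the second is a complex-linear isomorphism. The rescaled system extends smoothly to $r=0$, where its components are
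\begin{align*}
E_1&=M_2(1)x+2G(1)(\lambda\circ\bar x),\\
E_2&=[K(1)\lambda],\\
E_3&=\ell^\top\big(uI+2\ii vK'(1)\big)\lambda-\ell^\top(x\circ x)/\|x\|^2 .
\end{align*}
They vanish at $(x,\lambda,u,v)=(\one,\lambda_c\one,u_*,0)$. We compute the Jacobian at this point.

Write the increments as $\dot x$ with $\dot x_1=0$, as $\dot\lambda=\dot t\one+\dot\lambda'$ with $\ell^\top\dot\lambda'=0$, and as $(\dot u,\dot v)$. Order the variables as $\dot\lambda'$, $(\dot x,\dot t)$, $(\dot u,\dot v)$, and the equations as $E_2,E_1,E_3$. The Jacobian is then block triangular, with diagonal blocks
\begin{align*}
\dot\lambda'&\mapsto[K(1)\dot\lambda'],\\
(\dot x,\dot t)&\mapsto M_\gamma(1)\re\dot x+\ii M_{4-\gamma}(1)\im\dot x+\frac{2\dot t}{4-\gamma}\one,\\
(\dot u,\dot v)&\mapsto\lambda_c(\dot u+2\ii\kappa\dot v).
\end{align*}
The first block is complex-linear, and it is invertible by Proposition~\ref{prop:y}(ii). The third is invertible and preserves orientation because $\kappa>0$.

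For the second block, consider the real map $(a,s)\mapsto M_w(1)a+\frac{2s}{4-\gamma}\one$ on vectors with $a_1=0$. By Proposition~\ref{prop:x}(ii), it is invertible for every $w\in[0,4]$. We may therefore move the subscript $4-\gamma$ to $\gamma$ through invertible maps. The end result is complex-linear, so the second block preserves orientation as well.

All blocks have even real dimension, so their order does not affect the sign. Hence the Jacobian determinant is positive. By the implicit function theorem and the convergence $(u,v)\to(u_*,0)$, the section $\mathcal F^r$ has exactly one zero in $U_1$ for each small $r>0$. This zero has $\delta>0$, and it contributes $+1$.

(vii) \textbf{Conclusion}.
By (v) and (vi), the degree is at least $1$ for small $r$. By (ii) and (iii), it is $0$. This contradiction proves the theorem.
\end{IEEEproof}

\begin{remark}
A scheme that is not admissible already fails on a decoupled test. Hence, for $2<\gamma<4$, no scheme of the form \eqref{scheme} converges globally on both the decoupled tests and the single problem \eqref{P}. The theorem does not cover adaptive or nonperiodic time-varying coefficients, averaged iterates, or preconditioners that break the rotational symmetry.
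\end{remark}

Theorem~\ref{thm:main} provides one bad trajectory. We next show that the good trajectories are fragile. Let $T$ be the iteration map for $g_\star$. A \emph{KKT state} is a fixed point of $T$ at which all calls return the same KKT tuple.

\begin{theorem}\label{thm:unstable}
Suppose that Assumption~\ref{ass} holds. Then every KKT state is Lyapunov unstable. Moreover, fix any initial state $s^0$ and let $s^{k+1}=T(s^k)+\varepsilon^k$. The error sequences $(\varepsilon^k)$ for which $s^k$ converges to a KKT state form a meagre subset of the Banach space of summable sequences.
\end{theorem}
\begin{IEEEproof}
(i) \textbf{An Unstable Eigenvalue}.
By Proposition~\ref{prop:x}(i), we have $M_w(1)\one=\frac{w-\gamma}{4-\gamma}\one$. By Proposition~\ref{prop:x}(ii), the map induced by $M_w(1)$ on $\R^J/\R\one$ is invertible for all $w\in[0,4]$. It is the identity at $w=4$, so its determinant is positive. For $0\leqslant w<\gamma$, it follows that
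\[
\det M_w(1)<0<\prod_j\frac{\tau_j+w}{\tau_j+4}=\det M_w(\infty).
\]
Hence $M_w(z)$ is singular for some real $z>1$. By \eqref{modex}, this $z$ is an eigenvalue of the system \eqref{sx} closed by $p=wx$.

(ii) \textbf{Instability}.
At a KKT state we have $x=p=0$, so $\xi=0$ by observability. We also have $q=-\lambda_0\one$ with $|\lambda_0|\leqslant1$, and by rotation we may take $\lambda_0\geqslant0$.

At any state, \eqref{subdiff} shows that the next value of $\xi$ is $\mathcal J(\lambda)\xi$, where $\lambda=-q$. Here $\mathcal J(\lambda)$ is the real-linear map obtained by closing \eqref{sx} with $p=2x+2\lambda\circ\bar x$. It depends continuously on $\lambda$, and hence on the state. On imaginary vectors, $\mathcal J_*=\mathcal J(\lambda_0\one)$ is the system in (i) with $w=2-2\lambda_0<\gamma$. So its spectral radius exceeds $1$.

Write $\xi=\xi_++\xi_-$, where $\xi_+$ is the spectral component for the eigenvalues of $\mathcal J_*$ of largest modulus. In suitable norms,
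\[
|\mathcal J_*\xi_+|\geqslant a_2|\xi_+|,\qquad|\mathcal J_*\xi_-|\leqslant a_1|\xi_-|,\qquad a_2>a_1\geqslant1 .
\]
Put $\mathcal D(\xi)=|\xi_+|-|\xi_-|$. On the closure of a small open ball $\mathcal B$ around the KKT state, continuity gives
\[
\mathcal D(\mathcal J(\lambda)\xi)\geqslant\tfrac12(a_1+a_2)\,\mathcal D(\xi).
\]
Thus every exact orbit that starts with $\mathcal D(\xi)>0$ leaves $\bar{\mathcal B}$. Such initial states exist arbitrarily close to every KKT state in $\mathcal B$. This proves instability.

(iii) \textbf{Generic Errors}.
Cover the KKT states by countably many such balls. For one ball $\mathcal B$ and an integer $k_0$, let $\mathcal E$ be the set of error sequences for which $s^k\in\bar{\mathcal B}$ for all $k\geqslant k_0$. This set is closed. Let $\mathcal E'\subseteq\mathcal E$ consist of those sequences for which $s^k$ also converges to a KKT state in $\mathcal B$.

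Given a sequence in $\mathcal E'$, change one late error so that the next state is close to the limit and has $\mathcal D>0$. Set all later errors to zero. This change can be made arbitrarily small in norm, and the new sequence lies outside $\mathcal E$. Hence no point of $\mathcal E'$ is interior to the closure of $\mathcal E'$, so $\mathcal E'$ is nowhere dense. The countable union over $\mathcal B$ and $k_0$ is meagre.
\end{IEEEproof}

For classical ADMM, no errors are needed. Apply it to $\Phi(\mathbf u)+\iota_{\{y=0\}}(\mathbf v)$ with the constraint $\mathbf u=\mathbf v$. Eliminating $\mathbf v$ gives
\begin{equation}\label{admm}
\begin{aligned}
(x^{k+1},y^{k+1})&=\arg\min_{x,y}\big\{\Phi(x,y)+\langle\mu^k,y\rangle\\
&\qquad\qquad+\tfrac\rho2(|x-x^k|^2+|y|^2)\big\},\\
\mu^{k+1}&=\mu^k+\rho y^{k+1}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:admm}
Let $2<\gamma<4$ and $\rho>\gamma$, and put $\chi^k=\im\big(\mu^k(\bar x^k)^2\big)$. If $\chi^0\neq0$, then the iterates $(x^k,y^k)$ of \eqref{admm} do not converge to the solution. The condition $\chi^0\neq0$ holds for almost every $(x^0,\mu^0)$, although not for $\mu^0=0$.
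\end{proposition}
\begin{IEEEproof}
The quantity $\chi$ is invariant under the rotations $(x,y,\mu)\mapsto(tx,t^2y,t^2\mu)$, $|t|=1$. In step $k$, we may therefore assume $x^{k+1}=r\geqslant0$. Let $\lambda$ be as in \eqref{subdiff}, and put $d=|r^2-y^{k+1}|$, so that $y^{k+1}=r^2-d\lambda$. With $a=\rho-\gamma+2\in(2,\rho)$ and $s=1+(1+\rho)d$, the optimality conditions give
\begin{gather*}
\rho x^k=r(a+2\lambda),\qquad \mu^k=s\lambda-(1+\rho)r^2,\\
\mu^{k+1}=(1+d)\lambda-r^2 .
\end{gather*}
Hence $\chi^{k+1}=(1+d)r^2\im\lambda$. Expanding $\chi^k$ gives $\chi^k=\theta_k\chi^{k+1}$, where
\[
\theta_k=\frac{s(a^2-4|\lambda|^2)+4(1+\rho)r^2(a+2\re\lambda)}{\rho^2(1+d)}>0 .
\]
In particular, $\chi^k\neq0$ for all $k$. Suppose that $(x^k,y^k)\to0$. Then $r\to0$ and $d\to0$, so $\limsup\theta_k\leqslant a^2/\rho^2<1$ and $|\chi^k|\to\infty$. But $\mu^k$ is bounded by the formula for $\mu^{k+1}$, so $\chi^k\to0$. This is a contradiction.
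\end{IEEEproof}

We now show that the condition $\gamma>2$ cannot be relaxed.

\begin{theorem}\label{thm:sharp}
Let $0\leqslant\gamma<4$. There is an admissible scheme all of whose calls converge to the solution of \eqref{P} from every initial state if and only if $\gamma\leqslant2$. In that case, \eqref{ppg} with $\beta=0$ and $\tau>\max\{\gamma,\rho+1\}$ is such a scheme.
\end{theorem}
\begin{IEEEproof}
Necessity is Theorem~\ref{thm:main}, and admissibility of \eqref{ppg} is Proposition~\ref{prop:adm}. Let $\gamma\leqslant2$. By \eqref{subdiff}, every $(p,q)\in\partial g_\star(x,y)$ satisfies
\[
\tfrac12\langle p,x\rangle+\langle q,y\rangle=g_\star(x,y).
\]
Take the inner product of \eqref{ppgx} with $x^{k+1}/2$ and of \eqref{ppgy} with $y^{k+1}$, and add. Then use $\rho y^{k+1}=\mu^{k+1}-\mu^k$ and the inequality $2\langle a-b,a\rangle\geqslant|a|^2-|b|^2$. For
\[
\mathcal P^k=\tfrac{\tau+\gamma}4|x^k|^2+\tfrac\sigma2|y^k|^2+\tfrac1{2\rho}|\mu^k|^2,
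\]
we obtain
\begin{align*}
\mathcal P^k-\mathcal P^{k+1}\geqslant{}&|(x^{k+1})^2-y^{k+1}|+|y^{k+1}|^2\\
&+(1-\gamma/2)|x^{k+1}|^2 .
\end{align*}
All terms on the right are nonnegative, and $\mathcal P^k\geqslant0$. Summing over $k$ gives $y^k\to0$ and $(x^k)^2-y^k\to0$.
\end{IEEEproof}

\begin{remark}
For $2<\gamma<4$, the example also shows the exact price of the perturbation. Let $\beta>0$. By \eqref{ppgopt}, a fixed point of \eqref{ppg} satisfies $\mu=y/\beta$, $\lambda=(1+1/\beta)y$ and $\lambda\bar x=\lambda_cx$. If $x=0$, then $\lambda\in\partial|\cdot|(-y)$ forces $y=\lambda=0$. Otherwise $|\lambda|=\lambda_c<1$, so $y=x^2$ and
\begin{equation}\label{bias}
|x|^2=|y|=\frac{\beta\lambda_c}{1+\beta}.
\end{equation}
Equation \eqref{ppgx} gives $(\tau+2+2|\lambda^{k+1}|)|x^{k+1}|\geqslant(\tau+\gamma)|x^k|$. This rules out convergence to the first fixed point when $x^0\neq0$. Thus, whenever PPG-ADMM converges from $x^0\neq0$, its limit satisfies \eqref{bias}. For small $\beta$, this limit is at a distance of order $\sqrt\beta$ from the solution.
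\end{remark}

\section{Application: Decentralized Consensus}

Consider a connected network of $N\geqslant2$ agents. Agent $i$ holds a variable $\mathbf u_i=(x_i,y_i)\in\C^2$, and neighboring agents must agree. This is a special case of the partial consensus model in \cite{zhou}. Give agent $1$ the smooth cost $f$ and the private convex term $g$. Give agent $2$ the private constraint $y_2=0$, and give the other agents zero cost. For $g=g_\star$, the network problem is \eqref{P}.

By a \emph{constant-stepsize protocol} we mean an iteration with finite memory, built from finitely many local gradient steps, local proximal steps, and linear combinations of local and neighboring variables. All coefficients are fixed real numbers. PG-EXTRA \cite{shi} and decentralized ADMM are of this type, as are their variants with a fixed number of communication rounds per iteration. If a protocol prescribes an invariant linear subspace of initial states, we take that subspace as its state space.

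\begin{corollary}
Let $2<\gamma<4$. Suppose that a constant-stepsize protocol calls the proximal operator of $g$ at least once per iteration. Suppose also that, for every decoupled test $g$, these calls converge as in Definition~\ref{def:adm}. Then, for $g=g_\star$, there is an initial state from which one of the proximal outputs of agent $1$ keeps a constant positive distance from the solution.
\end{corollary}
\begin{IEEEproof}
The proximal map of agent $2$ is $(x,y)\mapsto(x,0)$. This map, all gradients, and all communication steps act by real scalars on the $x$-components and on the $y$-components. So the network as a whole is an admissible scheme, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

The conclusion holds for every topology, including the complete graph. It also holds for arbitrarily small stepsizes and for any fixed number of communication rounds per iteration.

\section{Conclusion}
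We have exhibited a four-dimensional composite problem, strongly convex on its feasible set, on which no admissible fixed-parameter splitting scheme converges globally. The failure persists for every choice of memory, stepsizes and number of proximal calls. It also persists when either one of C1 and C2 holds. Within the class studied here, an exact method for all problems of the form \eqref{general} therefore does not exist, even with parameters tuned to each instance. Two questions remain open. The first is whether one instance can also defeat arbitrary matrix preconditioners. The second is whether the failure from almost every initial point, proved here for classical ADMM, extends to all admissible schemes.

\end{document}
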